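# Density estimation for spatial linear processes with arbitrary innovations: an integral test and counterexamples

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hallin, Lu and Tran (2001) proved that kernel density estimators are asymptotically normal for linear processes on $\mathbb Z^N$ whose innovations have an integrable characteristic function. We determine, in terms of the sizes of the coefficients, when this smoothness can be dropped. Our limit theorems assume coefficients of order $O(\|s\|^{-a})$ with $a>2N$, a regular kernel, and the bandwidth conditions of the independent case. If the coefficients pass an integral test, the limit theorem holds for all non-degenerate centred innovations with finite variance. If they fail it, an arbitrarily small relative change of the coefficients, together with suitable two-point innovations, makes the marginal law singular. The borderline lies at $\log k$ coefficients of size about $2^{-k}$. For symmetric infinitely divisible innovations and a Hölder marginal density, we also find all counterexamples to the limit theorem. The main tool is Ginibre's correlation inequality, which takes the place of causality.

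*Keywords:* Bernoulli convolution; correlation inequality; density estimation; kernel; spatial process

## 1. Introduction

Many spatial measurements are superpositions of counts or of on–off sources. The noise driving such data is discrete, so any density that the observations possess is created by the superposition.

We consider the linear process
$$X_i:=\sum_{s\in\mathbb Z^N}\psi_sZ_{i-s},\qquad i\in\mathbb Z^N,\tag{1.1}$$
where the real array $(\psi_s)$ is square summable and not identically zero. The $Z_i$ are independent and identically distributed, with mean zero, variance $0<\sigma^2<\infty$ and characteristic function $\phi$. Any such law will be called a *noise*.

The process is observed on $I_{\mathbf n}=\{i:1\le i_k\le n_k,\ k=1,\dots,N\}$, which has $\hat{\mathbf n}=n_1\cdots n_N$ sites, and $\mathbf n\to\infty$ means $\min_kn_k\to\infty$. Constants $C$ may change from line to line. With kernel $K$ and bandwidth $b=b_{\mathbf n}$, the marginal density $f$ is estimated by
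$$f_{\mathbf n}(x):=(\hat{\mathbf n}b)^{-1}\sum_{i\in I_{\mathbf n}}K((x-X_i)/b).$$

Hallin, Lu and Tran (2001) showed that $f_{\mathbf n}$ has the same normal limit as for independent data. They assumed that $\phi$ is integrable, that $|\psi_s|\le C\|s\|^{-a}$ with $a>\max\{N+3,2N+\frac12\}$, and that $b$ decreases slowly enough. We ask how far the assumption on $\phi$ can be relaxed.

Later work improved the other conditions but kept some smoothness. Wu and Mielniczuk (2002) treat causal time series with summable coefficients and a Lipschitz innovation density. Wang and Woodroofe (2014) reach $a>3N/2$ for causal fields, and El Machkouri (2014) allows minimal bandwidths. The last two papers require uniformly bounded densities for the pairs $(X_0,X_j)$. In our setting these pairs may have no density.

The closest result on the existence of $f$ for every noise is due to Reich (1982; 1986). Put
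$$V(t):=t^2\sum_{|\psi_s|\le1/t}\psi_s^2 .$$
Reich's sufficient condition is that $\int_1^\infty e^{-cV(t)}\,dt<\infty$ for all $c>0$, that is, $V(t)/\log t\to\infty$. Chulaevsky (2016) proves related results for particular radial arrays. We show that $dt$ can be replaced by $dt/t$, so that $V(t)/\log\log t\to\infty$ suffices. No weaker condition on the orders of magnitude of the coefficients will do. The same test also yields the limit theorem.

The main difficulty is to bound the probability that $X_0$ and $X_j$ both fall into short intervals. For a causal time series one conditions on the past. In (1.1), each of the two variables may depend on every innovation that enters the other. We replace conditioning by two applications of an inequality of Ginibre (1970) for ferromagnets.

Section 2 states the results and gives examples. Section 3 develops the correlation technique, and Section 4 proves the theorems. Two longer arguments are deferred to the Appendix.

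## 2. Assumptions and main results

***Assumption 1.*** *$K$ is an absolutely continuous probability density with $K(0)>0$, and $K(x)+|K'(x)|\le Q(|x|)$ almost everywhere for some bounded, non-increasing, integrable function $Q$.*

***Assumption 2.*** *For some $a>2N$, $|\psi_s|\le C\|s\|^{-a}$ for all $s\neq0$.*

***Assumption 3.*** *$b\to0$ and $\hat{\mathbf n}b\to\infty$.*

Assumption 1 is somewhat stronger than its counterpart in Hallin, Lu and Tran (2001); it covers the Gaussian, triangular and Epanechnikov kernels. The other two assumptions are weaker than theirs. We do not claim that the exponent $2N$ is optimal.

For distinct $x_1,\dots,x_k$, let $\boldsymbol\xi_{\mathbf n}$ be the vector with coordinates $(\hat{\mathbf n}b)^{1/2}(f_{\mathbf n}(x_l)-\mathrm Ef_{\mathbf n}(x_l))$, and let $\mathbf C_{\mathbf n}$ be its covariance matrix. The conclusion under study is the following.

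**(N)** *$X_0$ has a bounded continuous density $f$, and for all distinct $x_1,\dots,x_k$,*
$$\boldsymbol\xi_{\mathbf n}\xrightarrow{\mathscr L}\mathscr N\Big(\mathbf 0,\ \operatorname{diag}\Big(f(x_l)\int K^2\Big)\Big).$$

The integral test is
$$\int_1^\infty e^{-cV(t)}\,\frac{dt}t<\infty\qquad\text{for every }c>0.\tag{2.1}$$

**Theorem 2.1.** (i) *If (2.1) holds, then $X_0$ has an integrable characteristic function for every noise. If Assumptions 1–3 also hold, then (N) holds for every noise.*

(ii) *If (2.1) fails, then for every $\epsilon>0$ there are an array $(\psi'_s)$ with $|\psi'_s-\psi_s|\le\epsilon|\psi_s|$ for all $s$, and a two-point noise, such that $\sum_s\psi'_sZ_{-s}$ has a singular distribution.*

If two arrays have moduli within a factor $A$ of each other, their functions $V$ satisfy $V_1(t)\ge A^{-4}V_2(At)$. Hence (2.1) depends only on orders of magnitude. Under Assumptions 1–3, it is therefore necessary and sufficient for (N) to hold for all noises and all arrays of the given orders of magnitude.

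Since $V(t)/t^2$ is non-increasing, (2.1) is equivalent to
$$\sum_{k\ge0}e^{-cV(2^k)}<\infty\qquad\text{for every }c>0.\tag{2.2}$$
Suppose that $\nu_k$ coefficients have modulus in $(2^{-k-1},2^{-k}]$. Then the test is passed if $\nu_k/\log k\to\infty$, and failed if $\nu_k=O(\log k)$. Here are three examples.

(a) *The Gaussian filter $\psi_s=e^{-\gamma\|s\|^2}$, $\gamma>0$, passes the test if and only if $N\ge3$.* By the theorems of Gauss and Siegel (1935), an integer $l\equiv1\pmod4$ has at least $cl^{1/3}$ representations as a sum of three squares. This gives $V(t)\ge c'(\log t)^{1/3}$ for $N\ge3$. On the other hand, $\sum_{k\le l}V(2^k)=O(l^{N/2})$. So (2.2) fails for $N\le2$, and Reich's condition fails for $N\le4$.

(b) The planar autoregression in Hallin, Lu and Tran (2001) has $\psi_s=\binom{s_1+s_2}{s_1}\alpha^{s_1}\gamma^{s_2}$ for $s_1,s_2\ge0$, with $|\alpha|+|\gamma|<1$. Let $\alpha\gamma\ne0$. Each row with $|\gamma|^{s_2}>1/t$ contains a coefficient of modulus in $(|\alpha|/t,1/t]$. Thus $V(t)\ge c\log t$, and the test is passed.

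(c) Along the first axis, place consecutive blocks of lengths $k=1,2,\dots$, and let $\psi_s=2^{-k}$ on the $k$th block and $\psi_s=0$ elsewhere. Then Theorem 2.1(i) applies. Yet $X_{e_1}-X_0$ has non-zero coefficients $\frac12,-\frac14,-\frac18,\dots$, so it is singular for every asymmetric two-point noise. The pair $(X_0,X_{e_1})$ then has no density.

There is also an exact criterion for a single array. Write $\|x\|_{\mathbb T}$ for the distance from $x$ to $\mathbb Z$, and put
$$H(t):=\sum_s\|t\psi_s\|_{\mathbb T}^2 .$$

**Theorem 2.2.** *Under Assumptions 1–3, the following are equivalent:*

(i) *$X_0$ has a bounded density whenever $P(Z_0=1)=P(Z_0=-1)=p$ and $P(Z_0=0)=1-2p$, with $0<p\le1/8$;*

(ii) *$\int e^{-cH(t)}dt<\infty$ for every $c>0$;*

(iii) *(N) holds for every noise.*

Now fix the noise as well. An *exponent* on $\mathbb R^d$ is a function
$$\Lambda(p)=q(p)+\int(1-\cos\langle p,w\rangle)\,\Pi(dw),$$
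where $q$ is a non-negative quadratic form and $\Pi$ is a Lévy measure. Thus $e^{-\Lambda}$ is the characteristic function of a symmetric infinitely divisible law. For $0<\tau\le1$, consider the following condition.

**(D$_\tau$)** *There is an exponent $\Psi$ on $\mathbb R$ such that $|\phi|\le e^{-\Psi}$ and $\int\exp\{-\tau\sum_s\Psi(t\psi_s)\}\,dt<\infty$.*

Call the array *first-order* if, for some $j\ne0$ and $\theta\in\mathbb R$, we have $\psi_{s+j}=\theta\psi_s$ for all but finitely many $s$. Equivalently, $X_{i+j}-\theta X_i$ is a finite moving average.

**Theorem 2.3.** *Let Assumptions 1–3 hold.*

(i) *Under* (D$_1$)*, the matrices $\mathbf C_{\mathbf n}$ remain bounded as $\mathbf n\to\infty$, and $\boldsymbol\xi_{\mathbf n}\to\mathscr N(\mathbf 0,\mathbf C)$ in law along every sequence on which $\mathbf C_{\mathbf n}\to\mathbf C$.*

(ii) *Under* (D$_\tau$) *with $\tau<1$, (N) fails if and only if the noise has an atom and the array is first-order.*

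For an infinitely divisible noise one can take $\Psi=-\log|\phi|$. Then (D$_\tau$) says that $|\hat f|^\tau$ is integrable, where $\hat f$ is the characteristic function of $X_0$.

If that noise is also symmetric, then $\hat f\ge0$, and (D$_1$) says exactly that $X_0$ has a bounded density (Feller, 1971, Section XV.3). If $f$ is moreover Hölder of order $\beta$, Fourier inversion of $f(0)-f(1/T)$ gives $\int_T^{2T}\hat f\le CT^{-\beta}$. Hölder's inequality then yields (D$_\tau$) for $\tau>1/(1+\beta)$. Part (ii) therefore lists all counterexamples in this class. The clustering behind them is familiar from the extremes of autoregressions (Chernick, 1981).

For general noise, domination by an infinitely divisible law cannot be replaced by integrability of $|\hat f|^\tau$.

**Proposition 2.4.** *Let $\psi_{le_1}=4^{-l}$ for $l\ge0$, $\psi_{-le_1}=2\cdot4^{-l}$ for $l\ge1$, and $\psi_s=0$ elsewhere. Let $Z_0$ be the difference of two independent fair bits. Then $\phi\ge0$, $f$ is Lipschitz, $\hat f^{\,\tau}$ is integrable for $\tau>1/2$, and the array is not first-order. Nevertheless, (N) fails for every kernel and bandwidth satisfying Assumptions 1 and 3.*

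## 3. The correlation technique

We shall use three elementary facts about exponents.

First, $\Lambda^{1/2}$ is even and subadditive, because $1-\cos x=\frac12|e^{\mathrm ix}-1|^2$.

Secondly, if $|\phi|\le e^{-\Psi}$, then
$$\Psi(t)\le\sigma^2t^2/2 .\tag{3.1}$$
Indeed, letting $t\to0$ and using Fatou's lemma gives $2q(1)+\int w^2\,\Pi(dw)\le\sigma^2$. In particular, all sums of exponents below converge and are exponents.

Thirdly, for an exponent $\Lambda$ on $\mathbb R^2$, $\delta\ge0$ and $v\in\mathbb R$,
$$\int e^{-\Lambda(u,v)-\delta u^2}du\le\int e^{-\Lambda(u,0)-\delta u^2}du .\tag{3.2}$$
For $\delta>0$ the left side equals $(\pi/\delta)^{1/2}\,\mathrm E[e^{\mathrm iv\eta}e^{-\zeta^2/(4\delta)}]$, where $(\zeta,\eta)$ has characteristic function $e^{-\Lambda}$. The case $\delta=0$ follows by monotone convergence.

The next lemma is Ginibre's (1970) inequality in the form we need, with his proof by duplication. Regev and Stephens-Davidowitz (2017) give related inequalities for lattices.

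**Lemma 3.1.** *If $\Lambda_0,\Lambda_1,\Lambda_2$ are exponents on $\mathbb R^d$ and $e^{-\Lambda_0}$ is integrable, then*
$$\int e^{-\Lambda_0-\Lambda_1}\int e^{-\Lambda_0-\Lambda_2}\le\int e^{-\Lambda_0}\int e^{-\Lambda_0-\Lambda_1-\Lambda_2}.$$

**Proof.** Twice the difference between the right and left sides equals
$$\iint e^{-\Lambda_0(p)-\Lambda_0(p')}\prod_{l=1,2}\big(e^{-\Lambda_l(p)}-e^{-\Lambda_l(p')}\big)\,dp\,dp'.$$
Write $e^{-\Lambda_l(p)}=\mathrm E\cos\langle p,\zeta_l\rangle$ with $\zeta_1,\zeta_2$ independent, and substitute $p=x+y$, $p'=x-y$. The product becomes $4\,\mathrm E[G(x)G(y)]$, where $G(x)=\sin\langle x,\zeta_1\rangle\sin\langle x,\zeta_2\rangle$. Furthermore,
$$\Lambda_0(x+y)+\Lambda_0(x-y)=2\Lambda_0(x)+2\Lambda_0(y)-2B(x,y),$$
where
$$B(x,y)=\int(1-\cos\langle x,w\rangle)(1-\cos\langle y,w\rangle)\,\Pi_0(dw).$$
The kernel $B$ is positive semidefinite, hence so is $e^{2B}$. The weight $e^{-\Lambda_0(x+y)-\Lambda_0(x-y)}$ is thus a continuous, integrable, positive semidefinite kernel. Its integral against $G(x)G(y)$ is non-negative. □

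Define
$$p_j(b):=\sup_{x,y}P(|X_0-x|\le b,\ |X_j-y|\le b),\qquad r_j:=\sigma\Big(\sum_{\|s\|\ge\|j\|/2}\psi_s^2\Big)^{1/2}.$$

**Lemma 3.2.** *Let $|\phi|\le e^{-\Psi}$ for an exponent $\Psi$, let $b>0$, and put $\rho:=\int\exp\{-\sum_s\Psi(u\psi_s)-b^2u^2/2\}\,du$. Then*
$$\sup_xP(|X_0-x|\le b)\le\rho b,\qquad p_j(b)\le\rho^2b(b+r_j)\quad(j\ne0).$$

**Proof.** For $W\subset\mathbb Z^N$, let $\rho(W)$ be defined like $\rho$ but with the sum restricted to $W$. Put
$$\rho_2(W):=\iint\exp\Big\{-\sum_{s\in W}\Psi(u\psi_s+v\psi_{s+j})-\frac{b^2(u^2+v^2)}2\Big\}\,du\,dv,$$
and $\rho_2:=\rho_2(\mathbb Z^N)$. The inequality
$$1\{|z|\le b\}\le e^{1/2}e^{-z^2/(2b^2)}=\Big(\frac e{2\pi}\Big)^{1/2}b\int e^{\mathrm iuz-b^2u^2/2}du$$
gives the first assertion. It also gives
$$p_j(b)\le b^2\iint\big|\mathrm Ee^{\mathrm i(uX_0+vX_j)}\big|\,e^{-b^2(u^2+v^2)/2}\,du\,dv\le b^2\rho_2.\tag{3.3}$$

Consider the half-space and the adjacent slab
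$$W=\{s:\langle s,j\rangle<-\|j\|^2/2\},\qquad L=\{s:-\|j\|^2/2\le\langle s,j\rangle<\|j\|^2/2\}.$$
Note that $W+j=W\cup L$.

Apply Lemma 3.1 on $\mathbb R^2$, taking for $\Lambda_0$ the exponent in $\rho_2(W)$, for $\Lambda_1$ the sum over $s\notin W$, and $\Lambda_2=\lambda v^2$. Multiply by $(\lambda/\pi)^{1/2}$ and let $\lambda\to\infty$. We obtain
$$\rho_2\,\rho(W)\le\rho_2(W)\,\rho .$$
By (3.2), with the roles of $u$ and $v$ exchanged,
$$\rho_2(W)\le\frac{\sqrt{2\pi}}b\,\rho(W+j)=\frac{\sqrt{2\pi}}b\,\rho(W\cup L).$$
Now apply Lemma 3.1 on $\mathbb R$, taking for $\Lambda_0$ the exponent in $\rho(W)$, for $\Lambda_1$ the sum over $L$, and for $\Lambda_2$ the sum over the remaining sites. This gives
$$\rho(W\cup L)\,\rho(L^c)\le\rho(W)\,\rho .$$
When these three inequalities are multiplied, the half-spaces cancel:
$$\rho_2\le\frac{\sqrt{2\pi}}b\,\frac{\rho^2}{\rho(L^c)}.$$
Outside $L$ we have $\|s\|\ge\|j\|/2$. So (3.1) gives $\rho(L^c)\ge\{2\pi/(b^2+r_j^2)\}^{1/2}$, and the result follows from (3.3). □

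Lemma 3.2 controls the sum over distant lags. Each fixed lag is handled by a rigidity argument. Its use of sumsets of level sets follows Halász (1977).

**Lemma 3.3.** *Assume* (D$_\tau$) *with $\tau<1$. If $\limsup_{b\to0}p_j(b)/b>0$ for some $j\ne0$, then the array is first-order and the noise has an atom.*

**Proof.** Let
$$\Lambda(u,v)=\sum_s\Psi(u\psi_s+v\psi_{s+j}),\qquad C_0=\int e^{-\tau\Lambda(u,0)}du<\infty.$$
An integrable characteristic function vanishes at infinity, so $\Lambda(u,0)\to\infty$ as $|u|\to\infty$.

Let $\gamma_b$ be the law $\mathscr N(0,b^{-2})$. For $A>0$, let $G$ be the open set of $v$ such that $\Lambda(u,v)<A$ for some $u$. By (3.2), $\int e^{-\Lambda(u,v)}du$ is at most $C_0$ for all $v$, and at most $C_0e^{-(1-\tau)A}$ for $v\notin G$. Hence (3.3) gives
$$p_j(b)/b\le\sqrt{2\pi}\,C_0\{\gamma_b(G)+e^{-(1-\tau)A}\}.$$
For large $A$, therefore, $\gamma_b(G)\ge\eta>0$ along a sequence $b\to0$.

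For fixed $v$ we have $\gamma_b(G+v)-\gamma_b(G)\to0$. So at most $1/\eta$ translates of $G$ can be pairwise disjoint. Take a maximal disjoint family $G+v_1,\dots,G+v_l$. Every real number then lies in one of the sets $v_k+G-G$. By subadditivity, there are a constant $A'$ and a function $g$ with
$$\Lambda(g(v),v)^{1/2}\le A'\qquad\text{for all }v.$$

Subadditivity also gives
$$\Lambda(g(v+v')-g(v)-g(v'),0)^{1/2}\le3A',\qquad\Lambda(g(v),0)^{1/2}\le A'+\Lambda(0,v)^{1/2}.$$
Thus $g$ is additive up to a bounded error, and is bounded on $[-1,1]$. By Hyers (1941), $\lim_k2^{-k}g(2^kv)$ exists, is additive, and differs from $g$ by a bounded function. Being bounded on $[-1,1]$, this limit equals $-\theta v$ for some $\theta$. With $c_s:=\psi_{s+j}-\theta\psi_s$, we conclude that
$$\sup_v\sum_s\Psi(vc_s)=\sup_v\Lambda(-\theta v,v)<\infty.\tag{3.4}$$

Some $c_{s_0}$ is non-zero, since a non-zero square summable array cannot be a multiple of its own translate. So $\Psi$ is bounded. By (D$_\tau$) it is not identically zero, so its Lévy measure is non-zero. Fatou's lemma then gives $\liminf_{T\to\infty}T^{-1}\int_0^T\Psi>0$. Averaging (3.4) over $v$ shows that $S=\{s:c_s\ne0\}$ is finite. The array is therefore first-order.

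Finally, put $w=u+\theta v$. Since $\Psi$ is bounded and $S$ is finite,
$$\big|\mathrm Ee^{\mathrm i(uX_0+vX_j)}\big|=\prod_s|\phi(w\psi_s+vc_s)|\le Ce^{-\Lambda(w,0)}\,|\phi(w\psi_{s_0}+vc_{s_0})|.$$
Let $Z'$ be an independent copy of $Z_0$. Then, as $b\to0$,
$$\sup_y\int|\phi(y+vc_{s_0})|^2\,\gamma_b(dv)\le\mathrm E\exp\{-c_{s_0}^2(Z_0-Z')^2/(2b^2)\}\to P(Z_0=Z').$$
If the noise had no atom, (3.3) and the Cauchy–Schwarz inequality would give $p_j(b)=o(b)$. □

## 4. Proofs of the theorems

Under Assumption 2, fix $\kappa$ with $1/(a-N)<\kappa<1/N$, and put
$$m:=b^{-\kappa},\qquad X_i^m:=\sum_{\|s\|\le m}\psi_sZ_{i-s}.$$
Then
$$m^Nb\to0,\qquad m^{N-a}/b\to0,\qquad\|X_0-X_0^m\|_2\le Cm^{N/2-a}=o(b).\tag{4.1}$$
Write $C_{\mathbf n}(x,y)=\hat{\mathbf n}b\operatorname{cov}\{f_{\mathbf n}(x),f_{\mathbf n}(y)\}$ and
$$\Gamma_j(x,y):=b^{-1}\,\mathrm E\big[K((x-X_0)/b)\,K((y-X_j)/b)\big]\ge0 .$$

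**Lemma 4.1.** *Let Assumptions 1–3 hold. Suppose that there is a summable array $r'_j\ge0$ such that, for all large $\mathbf n$, all $x,y$ and all $j\ne0$,*
$$P(|X_0^m-x|\le b)\le Cb,\qquad P(|X_0^m-x|\le b,\ |X_j^m-y|\le b)\le Cb(b+r'_j).\tag{4.2}$$
*Then the conclusion of Theorem 2.3(i) holds, and*
$$\lim_{R\to\infty}\limsup_{\mathbf n\to\infty}\Big|C_{\mathbf n}(x,y)-\sum_{\|j\|\le R}\Gamma_j(x,y)\Big|=0 .$$

This lemma is proved in the Appendix. If $f$ is bounded and continuous, dominated convergence gives $\Gamma_0(x,y)\to1\{x=y\}f(x)\int K^2$. Since the $\Gamma_j$ are non-negative, the lemma then yields
$$\text{(N)}\iff\Gamma_j(x,y)\to0\ \text{ for all }j\ne0\text{ and all }x,y.\tag{4.3}$$

**Proof of Theorem 2.3.** Under (D$_1$), $\hat f$ is integrable, so $f$ is bounded and continuous. By (3.1) and (4.1), for large $\mathbf n$,
$$\sum_{\|s\|\le m}\Psi(u\psi_s)+b^2u^2/2\ge\sum_s\Psi(u\psi_s).$$
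The quantity $\rho$ of the truncated array is therefore bounded. Lemma 3.2, applied to that array, gives (4.2) with $r'_j=r_j\le C\|j\|^{N/2-a}$, which is summable. Lemma 4.1 now proves (i).

For (ii), note that (D$_\tau$) implies (D$_1$). Dividing the plane into squares of side $b$ and using Assumption 1 gives $\Gamma_j(x,y)\le Cp_j(b)/b$. By Lemma 3.3 and (4.3), (N) holds unless the noise has an atom and the array is first-order.

Suppose that both of these conditions hold. Then $X_j-\theta X_0$ equals a constant $d$ on an event $B$ of positive probability. Let $f_B\le f$ be the density of the measure $P(X_0\in\cdot\,,B)$. Choose a Lebesgue point $x$ of $f_B$ with $f_B(x)>0$, and put $y=\theta x+d$. Since $K(0)>0$,
$$\Gamma_j(x,y)\ge\int K(u)K(\theta u)f_B(x-bu)\,du\to f_B(x)\int K(u)K(\theta u)\,du>0.$$
By (4.3), (N) fails. □

**Proof of Theorem 2.2.** We use the inequalities $8\|x\|_{\mathbb T}^2\le1-\cos2\pi x\le2\pi^2\|x\|_{\mathbb T}^2$. Clearly (iii) implies (i).

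Assume (i). Since $1-x\ge e^{-2x}$ on $[0,\frac12]$, the three-point noise gives
$$\hat f(t)=\prod_s\{1-2p(1-\cos t\psi_s)\}\ge\exp\{-8\pi^2pH(t/2\pi)\}.$$
A non-negative characteristic function of a bounded density is integrable. As $p$ can be arbitrarily small, (ii) follows.

Assume (ii), and take any noise. The function
$$\Psi(t)=\tfrac12(1-|\phi(t)|^2)=\tfrac12\mathrm E[1-\cos t(Z_0-Z')]$$
is an exponent with $|\phi|\le e^{-\Psi}$. Choose $z>0$ with $\pi_z:=P(|Z_0-Z'|\ge z)>0$, and let $\nu$ be the law of $Z_0-Z'$ conditioned on this event. Then
$$\sum_s\Psi(t\psi_s)\ge4\pi_z\int H(tw/2\pi)\,\nu(dw).$$
By Jensen's inequality, for every $\tau>0$,
$$\int\exp\Big\{-\tau\sum_s\Psi(t\psi_s)\Big\}dt\le\frac{2\pi}z\int e^{-4\pi_z\tau H(t)}dt<\infty .\tag{4.4}$$
Thus (D$_\tau$) holds for every $\tau$.

It remains to exclude first-order arrays. By square summability, such an array vanishes on all but finitely many lines $s+\mathbb Zj$. Its non-zero entries consist of finitely many numbers and finitely many geometric sequences. Then $H(t)=O(\log|t|)$, which contradicts (ii). Theorem 2.3(ii) now gives (iii). □

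**Lemma 4.2.** *If (2.1) holds, then $\int e^{-cH(t)}dt<\infty$ for every $c>0$.*

The proof is in the Appendix.

**Proof of Theorem 2.1.** The first assertion of (i) follows from Lemma 4.2 and (4.4), neither of which uses Assumptions 1–3. The second follows from Theorem 2.2.

For (ii), we adapt the second-moment proof of singularity for Riesz products (see Peyrière, 1975). Put $v_k=V(2^k)$. Since (2.2) fails, $\sum_ke^{-c_0v_k}=\infty$ for some $c_0>0$.

Choose a positive integer $r$ with $2^{-r}\le\epsilon$. When $2^{-l}<|\psi_s|\le2^{1-l}$, round $\psi_s$ towards zero to a multiple $\psi'_s$ of $2^{-l-r}$. Zero coefficients are left unchanged. Then $|\psi'_s-\psi_s|\le\epsilon|\psi_s|$, and $2^{k+r}\psi'_s$ is an integer whenever $|\psi_s|>2^{-k}$.

Let $Z_0+p$ be Bernoulli with parameter $p\le1/8$, and define
$$X'=\sum_s\psi'_sZ_{-s},\qquad R_k=\sum_{|\psi_s|\le2^{-k}}\psi'_sZ_{-s},\qquad t_k=2\pi2^{k+r}.$$
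The variables $e^{\mathrm it_kX'}$ and $e^{\mathrm it_kR_k}$ differ by a non-random factor of modulus one. Also
$$|\phi(t)|^2=1-2p(1-p)(1-\cos t)\ge e^{-2pt^2}.$$
So, if $p$ is small enough, $\mu_k:=\mathrm Ee^{\mathrm it_kX'}$ satisfies
$$|\mu_k|^2\ge\exp(-8\pi^24^rp\,v_k)\ge e^{-c_0v_k/2}\qquad\text{for all }k.$$
Consequently
$$B_n:=\sum_{k=0}^n\frac{|\mu_k|^2}{1+v_k}\to\infty .$$

For $k\le l$, the variable $R_k-R_l$ is independent of $R_l$. Hence
$$\big|\operatorname{cov}(e^{\mathrm it_kX'},e^{\mathrm it_lX'})\big|\le\big\|e^{\mathrm it_kR_k}-e^{\mathrm it_k(R_k-R_l)}\big\|_2\le t_k\|R_l\|_2\le C2^{k-l}v_l^{1/2}.$$
Consider the 1-periodic functions
$$T_n(x)=B_n^{-1}\sum_{k=0}^n\frac{\overline{\mu_k}}{1+v_k}\,e^{\mathrm it_kx}.$$
We have $\mathrm ET_n(X')=1$. With $y_k=|\mu_k|(1+v_k)^{-1/2}$, the covariance bound gives
$$\operatorname{var}T_n(X')\le CB_n^{-2}\sum_{k,l\le n}2^{-|k-l|}y_ky_l\le C/B_n.$$
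By orthogonality, $\int_0^1|T_n|^2\le1/B_n$. Along a subsequence, therefore, $T_n(X')\to1$ almost surely, while $T_n\to0$ Lebesgue almost everywhere. The law of $X'$ is singular. □

**Proof of Proposition 2.4.** Here $\phi(t)=\cos^2(t/2)$, and the non-zero coefficients are $1,\frac12,\frac14,\dots$, each occurring once. So $X_0$ is the difference of two independent uniform variables on $[0,2]$. Its density is triangular, and $\hat f(t)=(\sin t/t)^2$.

For $j=le_1$, the ratio $\psi_{s+j}/\psi_s$ equals $4^{-l}$ in one tail and $4^l$ in the other. For other $j$, the array and its translate have disjoint infinite supports. Thus the array is not first-order.

We next check (4.2). Write $Z_i=\eta_i-\eta'_i$ with independent fair bits, and choose $L$ with $4^{-L}\le b<4^{1-L}$. For large $\mathbf n$ we have $L\le m$. Given all the $\eta'_i$, the event $|X_0^m-x|\le b$ leaves at most ten possibilities for the $2L+1$ bits $\eta_{le_1}$, $|l|\le L$. Its probability is thus at most $Cb$. For $j=le_1$, the same argument bounds the joint probability by
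$$100\cdot2^{-(2L+1)-\min(2L+1,|l|)}\le Cb(b+2^{-|l|}).$$
For other $j$ the two variables are independent. So (4.2) holds, and (4.3) applies.

Choose $\delta>0$ with $K\ge K(0)/2$ on $[-\delta,\delta]$, and a positive integer $r$ with $4^{1-r}\le\delta$. If $Z_{le_1}=0$ for all $|l|\le L+r$, then $|X_0|$ and $|X_{e_1}|$ are both at most $\delta b$. This event has probability $2^{-2(L+r)-1}\ge cb$, with $c>0$. Hence $\liminf\Gamma_{e_1}(0,0)>0$, and (N) fails. □

## Appendix

***Proof of Lemma 4.1.*** Fix real numbers $c_1,\dots,c_k$, and put
$$h(z)=b^{-1/2}\sum_lc_lK((x_l-z)/b),\qquad S=\hat{\mathbf n}^{-1/2}\sum_{i\in I_{\mathbf n}}\{h(X_i)-\mathrm Eh(X_i)\}.$$
Define $S^m$ in the same way from the $X_i^m$.

*Truncation.* We use Hannan's (1973) projection argument in the lexicographic order; compare Dedecker (1998). Assumption 1 gives, for all real $\delta$,
$$\sum_{l\in\mathbb Z}\sup_{l\le u\le l+1}|K(u+\delta)-K(u)|^2\le C\delta^2.$$
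So if $U,U'$ are independent and $\sup_xP(|U-x|\le b)\le Cb$, then
$$\|h(U+U')-h(U)\|_2\le C\|U'\|_2/b.\tag{A.1}$$
By (4.2), this applies when $U$ is $X_0^m$ plus an independent variable. In particular, $D:=h(X_0)-h(X_0^m)$ satisfies $\|D\|_2\le Cm^{N/2-a}/b\to0$.

In the Hoeffding expansion of $D-\mathrm ED$, let $D_s$ be the sum of the components whose lexicographically largest site is $-s$. Then $\sum_s\|D_s\|_2^2\le\|D\|_2^2$. The projection $D\mapsto D_s$ annihilates every variable that does not depend on $Z_{-s}$. Hence, for $\|s\|>m$, (A.1) gives
$$\|D_s\|_2\le\|h(X_0)-h(X_0-\psi_sZ_{-s})\|_2\le C|\psi_s|/b .$$
The order is translation invariant, so distinct translates of $D_s$ are orthogonal. By (4.1),
$$\|S-S^m\|_2\le\sum_s\|D_s\|_2\le Cm^{N/2}\|D\|_2+\frac Cb\sum_{\|s\|>m}|\psi_s|\le\frac{Cm^{N-a}}b\to0 .\tag{A.2}$$

*Normal approximation.* We follow Bolthausen's (1982) version of Stein's method. Write $S^m=\sum_{i\in I_{\mathbf n}}Y_i$, where $Y_i=\hat{\mathbf n}^{-1/2}\{h(X_i^m)-\mathrm Eh(X_i^m)\}$. Then
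$$|Y_i|\le\epsilon_{\mathbf n}:=C(\hat{\mathbf n}b)^{-1/2}\to0.$$
Assumption 1 and (4.2) give $\mathrm E|h(X_0^m)|\le Cb^{1/2}$, $\mathrm Eh(X_0^m)^2\le C$ and
$$\hat{\mathbf n}\big\{\mathrm E|Y_iY_{i+j}|+\mathrm E|Y_i|\,\mathrm E|Y_{i+j}|\big\}\le C(b+r'_j),\qquad j\ne0.\tag{A.3}$$
Let $\delta_R=\sum_{\|j\|>R}r'_j$. Since $m^Nb\to0$, the sum of the right side of (A.3) over $R<\|j\|\le4m$ is at most $C\delta_R+o(1)$. The variables $Y_i$ and $Y_{i+j}$ are independent for $\|j\|>2m$, so $v_{\mathbf n}:=\mathrm E(S^m)^2$ is bounded.

Fix $R$. Let $U_i$ and $W_i$ be the sums of the $Y_{i'}$, $i'\in I_{\mathbf n}$, over $\|i'-i\|\le R$ and over $\|i'-i\|\le2m$, respectively. Put $T=\sum_iY_iU_i$. Then
$$\mathrm ET=v_{\mathbf n}+O(\delta_R)+o(1).$$
For large $\mathbf n$, the terms of $T$ are independent at distances exceeding $4m$. Since $|U_i|\le C_R\epsilon_{\mathbf n}$, (A.3) gives $\operatorname{var}T\le C_R\epsilon_{\mathbf n}^2$.

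As $Y_i$ is centred and independent of $S^m-W_i$,
$$\mathrm E[S^me^{\mathrm itS^m}]=\sum_i\mathrm E\big[Y_ie^{\mathrm itS^m}(1-e^{-\mathrm itW_i})\big].$$
Here $|1-e^{-\mathrm itW_i}-\mathrm itU_i|\le|t||W_i-U_i|+t^2U_i^2/2$, and
$$\sum_i\mathrm E|Y_i(W_i-U_i)|\le C\delta_R+o(1),\qquad\sum_i\mathrm E|Y_i|U_i^2\le C_R\epsilon_{\mathbf n}.$$
Let $\mathbf n\to\infty$ and then $R\to\infty$. We find that the characteristic function $\varphi_{\mathbf n}$ of $S^m$ satisfies
$$\varphi'_{\mathbf n}(t)+tv_{\mathbf n}\varphi_{\mathbf n}(t)\to0,$$
uniformly for bounded $t$. Integration gives $\varphi_{\mathbf n}(t)-e^{-v_{\mathbf n}t^2/2}\to0$. Together with (A.2) and the Cramér–Wold device, this proves the first assertion.

For fixed $j$, the proportion of $i\in I_{\mathbf n}$ with $i+j\in I_{\mathbf n}$ tends to one. Also $\mathrm Eh(X_0^m)\to0$ and $\|D\|_2\to0$. Thus
$$\mathrm ES^2=\sum_{\|j\|\le R}\mathrm E[h(X_0)h(X_j)]+O(\delta_R)+o(1),$$
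and the second assertion follows by polarization. □

***Proof of Lemma 4.2.*** We split $H$ into one piece for each dyadic scale, and then count in the manner of Erdős (1940) and Kahane (1971).

For $k\ge0$ put
$$w_k=4^k\sum_{|\psi_s|\le2^{-k-2}}\psi_s^2=V(2^{k+2})/16,\qquad M_k=\min_{0\le l\le k}2^{k-l}w_l.$$
By (2.2), the $w_k$ tend to infinity and are all positive. Clearly $M_k\le w_k$ and $M_{k+1}\le2M_k$. For every $c>0$,
$$\sum_ke^{-cM_k}\le\sum_l\sum_{i\ge0}e^{-c2^iw_l}\le C_c\sum_le^{-cw_l}<\infty.\tag{A.4}$$
Put $z_k=4^{-k}M_k$, so that $z_{k+1}\le z_k/2$.

List the non-zero $|\psi_s|$ as $a_1\ge a_2\ge\cdots$, and let
$$J_i=\Big(\sum_{l>i}a_l^2,\ \sum_{l\ge i}a_l^2\Big].$$
Let $\omega_{ik}$ be the proportion of $J_i$ that lies in $(z_{k+1},z_k]$, and define
$$H_k(t)=\sum_i\omega_{ik}\|ta_i\|_{\mathbb T}^2 .$$
Then $\sum_kH_k\le H$, and each $H_k^{1/2}$ is even and subadditive. Since $z_k\le4^{-k}w_k$, we can have $\omega_{ik}>0$ only if $a_i\le2^{-k-2}$. Therefore
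$$H_k(t)=t^2(z_k-z_{k+1})\ge M_k/2\qquad\text{for }2^k\le|t|<2^{k+1}.\tag{A.5}$$

Let $F(t)=\{k:H_k(t)\ge M_k/8\}$. This set is finite, because $H(t)<\infty$ and $M_k\to\infty$.

Suppose that $F(t)=F(t')=F$. For $k\notin F$, subadditivity gives $H_k(t-t')<M_k/2$. By (A.5),
$$|t-t'|\in[0,1)\cup\bigcup_{k\in F}[2^k,2^{k+1}).$$
A set of real numbers whose distances are all less than $2^{k+1}$ splits into two sets whose distances are all less than $2^k$. Split once for each $k\in F$, in decreasing order. This shows that $\{t:F(t)=F\}$ has Lebesgue measure at most $2^{|F|}$.

On that set, $H\ge\sum_{k\in F}M_k/8$. Summing over all finite $F$ and using (A.4), we obtain
$$\int e^{-cH(t)}dt\le\prod_{k\ge0}\big(1+2e^{-cM_k/8}\big)<\infty .\qquad\square$$
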